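\documentclass[10pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\X}{\mathcal X}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Impulse structure and number of impulses for optimal controls of the heat equation that are measures in time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study controls in $\M([a,b];L^2(\omega))$ for the Dirichlet heat equation on a bounded convex or $C^2$ domain $\Omega$ of any dimension, where $\omega$ is a Lipschitz subdomain with $\Omega\setminus\bar\omega\ne\emptyset$. We prove that every control of least norm among those producing the same state at time $b$ is a sum of impulses. Its impulse times satisfy $\sum_n(b-t_n)^p\le C(p-1)^{-2}$ for $1<p\le2$, with $C$ independent of the data, and in every such geometry the series can diverge for $p=1$. For quadratic tracking of the state at a single time $T>b$, with cost parameter $\alpha$, the optimal control is unique and has finitely many impulses. For normalized data and small $\alpha$, their largest possible number lies between $c\sqrt{\log(1/\alpha)}$ and $C\sqrt{\log(1/\alpha)}\,\log\log(1/\alpha)$. The worst-case number needed to come within a fixed factor $\kappa>1$ of the optimal value has exact order $\sqrt{\log(1/\alpha)}$. In contrast, if the state is tracked on the whole space-time cylinder and the target is absolutely continuous in time, then the optimal control is absolutely continuous in $(a,b)$.
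\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^d$ $(d\ge1)$ be a bounded domain that is convex or of class $C^2$, and let $\omega\subset\Omega$ be a nonempty Lipschitz domain with $\Omega\setminus\bar\omega\neq\emptyset$. Let $I:=(0,T)$ and $\bar I_c:=[a,b]$ with $0\le a<b\le T$. These assumptions hold throughout. Our model problem is
\begin{equation}\label{OCP}
\min_{q\in\M(\bar I_c;L^2(\omega))}J(q)=\frac\gamma2\|u-u_d\|^2_{L^2(I;L^2(\Omega))}+\frac\beta2\|u(T)-u_T\|^2_{L^2(\Omega)}+\alpha\|q\|_{\M(\bar I_c;L^2(\omega))},
\end{equation}
where $\alpha>0$, $\beta,\gamma\ge0$, and the state $u$ is determined by the vector measure $q$ through
\begin{equation}\label{state}
\left\{\begin{aligned}
\partial_tu-\Delta u&=f+\chi_{\bar I_c\times\omega}\,q&&\text{in }\Omega\times I,\\
u&=0&&\text{on }\partial\Omega\times I,\\
u(0)&=u_0&&\text{in }\Omega.
\end{aligned}\right.
\end{equation}
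The data are $f,u_d\in L^2(I;L^2(\Omega))$ and $u_0,u_T\in L^2(\Omega)$. We also treat exact terminal constraints, such as $u(T)=0$.

Costs of $L^1$ or measure type are used to obtain controls with small support; see \cite{Stadler} for elliptic equations and \cite{CCK,CK,KPV} for parabolic ones. The optimality system confines the control to the set where a norm of the adjoint state is maximal. It does not tell how large this set is, and in refined error estimates its finiteness is taken as an assumption; see, e.g., \cite{LVW}.

Gong and Liang \cite{GL} introduced \eqref{OCP}, with $\gamma=1$ and $0<a<b<T$, as a generalization of impulse control. An impulse control has the form
\begin{equation}\label{impulse}
q=\sum_nq_n\,\delta_{t_n},\qquad q_n\in L^2(\omega)\setminus\{0\},\quad\sum_n\|q_n\|_{L^2(\omega)}<\infty,
\end{equation}
with finitely or countably many distinct times $t_n$. Much of the work on the heat equation prescribes these times \cite{DWZ,PWX,TWZ,XY}. In particular, Burq and Moyano \cite{BM} construct null controls on prescribed sequences, for instance geometric ones. The purpose of the measure formulation is to let the optimization choose the times as well as the strengths. It is observed in \cite{GL} that the optimal control has the form \eqref{impulse} \emph{if} the $L^2(\omega)$-norm of the adjoint state reaches $\alpha$ at only finitely many times. This leaves two questions open: when is the optimal measure an impulse control, and how many impulses does it use?

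For linear systems in $\R^n$, Neustadt \cite{Neustadt} showed that $n$ impulses suffice. For the heat equation, the closest results known to us concern scalar boundary controls in one space dimension. Tr\"oltzsch and Wachsmuth \cite{TW} use analyticity in time to show that, if the target is not attained, the switching points of sparse controls can accumulate only at the final time. Loh\'eac \cite{Loheac} obtains a minimal time nonnegative control that is a countable sum of Dirac masses. We know of no earlier bounds on the number of optimal impulses for \eqref{state}.

We address the two questions with three results. Firstly, call a control \emph{norm-minimal} if no control of smaller norm produces the same state at time $b$. Every optimal control has this property when the remaining cost and the constraints involve only the state on $[b,T]$. We prove that a norm-minimal control is an impulse control, and that its times $t_1<t_2<\dots<b$ satisfy
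\begin{equation}\label{main1}
\sum_n(b-t_n)^p\le\frac{C}{(p-1)^2}\quad(1<p\le2),\qquad b-t_n\le C\,\frac{\log^2(n+2)}{n}.
\end{equation}
The constant does not depend on the data or on the cost. The restriction $p>1$ is sharp for every $\Omega$ and $\omega$, since some norm-minimal control has $b-t_n\ge c/n$ for all $n$ (Theorem \ref{T:minimal}). Null controls of least norm obey \eqref{main1}, and they have infinitely many impulses unless $u_0$ vanishes outside $\omega$ (Theorem \ref{T:null}).

Secondly, let $\gamma=0$, $\beta=1$ and $b<T$, and let $y$ be $u_T$ minus the uncontrolled final state. Then \eqref{OCP} has a unique solution, which consists of a finite number $N(y,\alpha)$ of impulses. For small $\alpha$,
\begin{equation}\label{main2}
c\sqrt{\log(1/\alpha)}\le\max_{\|y\|_{L^2(\Omega)}\le1}N(y,\alpha)\le C\sqrt{\log(1/\alpha)}\,\log\log(1/\alpha).
\end{equation}
For a residual set of targets the lower bound holds along a sequence $\alpha\to0$. For each fixed $\kappa>1$, the worst-case number of impulses needed to achieve $J\le\kappa\min J$ has exact order $\sqrt{\log(1/\alpha)}$ (Theorem \ref{T:terminal}). The exponent is independent of $d$, although the number of eigenmodes that are not damped below $\alpha$ during $(b,T)$ is of order $(\log(1/\alpha))^{d/2}$.

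Lastly, if $\gamma>0$ and $u_d$ has bounded variation in time, then in $(a,b)$ the singular part of the optimal control is dominated by that of $\partial_tu_d$ (Theorem \ref{T:tracking}). Thus, in the setting of \cite{GL}, an absolutely continuous target never produces an impulse at an interior time.

We do not know whether the factors $\log^2(n+2)$ in \eqref{main1} and $\log\log(1/\alpha)$ in \eqref{main2} can be removed.

Section 2 collects the facts we need on the state and adjoint equations. Section 3 contains the optimality conditions and the result for $\gamma>0$. In Section 4 we estimate how often the observed norm of an adjoint solution can reach its maximum, and we construct solutions for which it does so often. Section 5 applies these estimates to the optimal controls.

\section{Preliminaries}

\subsection{Notation and function spaces}
We write $H:=L^2(\Omega)$, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. Multiplication by $\chi_\omega$ is denoted by $P$, and $L^2(\omega)$ is identified with $PH$. Let $A:=-\Delta$ with Dirichlet conditions, and let $H_\theta$, $\theta\in\R$, be the scale of spaces with norms $\|A^\theta\cdot\|$. We set
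\[
L:=b-a,\qquad T_0:=T-b.
\]
The positive constants $C,c,C_0,c_0,\dots$ depend only on $\Omega,\omega,a,b,T$, unless a further parameter appears as a subscript.

The space $\M:=\M([a,b];L^2(\omega))$ is the dual of $C([a,b];L^2(\omega))$, with norm $\|q\|_\M=|q|([a,b])$. Each $q\in\M$ has a polar decomposition $dq=q'\,d|q|$, where $\|q'(t)\|=1$ for $|q|$-a.e.\ $t$; see \cite{GL,KPV}.

We use two known properties of the heat semigroup. For $s>0$, the operator $e^{-sA}$ is compact and injective, and its range consists of functions that are real analytic in $\Omega$. Moreover, the observability inequality
\begin{equation}\label{obs}
\|e^{-sA}v\|\le Ce^{C/s}\max_{0\le r\le s}\|Pe^{-rA}v\|\qquad\forall v\in H,\ 0<s\le L
\end{equation}
holds; see \cite{FZ} for $C^2$ domains and \cite{AEWZ,Miller} for convex ones.

\subsection{The state equation}
Let $u^0$ be the solution of \eqref{state} with $q=0$. The state associated with $q\in\M$ is
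\begin{equation}\label{duhamel}
u(t)=u^0(t)+\int_{[a,b]\cap[0,t]}e^{-(t-r)A}\,dq(r),\qquad 0\le t\le T.
\end{equation}
This is the right-continuous representative of the very weak solution of \cite{GL}; an impulse at $t=0$ is added to $u_0$. For $t\ge b$ we have $u(t)=u^0(t)+e^{-(t-b)A}Sq$, where
\begin{equation}\label{S}
Sq:=\int_{[a,b]}e^{-(b-t)A}\,dq(t),\qquad (Sq,v)=\int_{[a,b]}\big(q'(t),Pe^{-(b-t)A}v\big)\,d|q|(t).
\end{equation}

\begin{lemma}\label{L:finite}
Let $q\ne0$ have finitely many impulses, the last one at time $t_N$. Then $Sq\notin e^{-rA}H$ for every $r>b-t_N$. In particular, $Sq\neq0$.
\end{lemma}
\begin{proof}
If $Sq=e^{-rA}w$, the injectivity of $e^{-(b-t_N)A}$ gives
\[
q_N=e^{-(r-b+t_N)A}w-\sum_{n<N}e^{-(t_N-t_n)A}q_n .
\]
Thus $q_N$ is analytic in $\Omega$ and vanishes on $\Omega\setminus\bar\omega$. Hence $q_N=0$, a contradiction.
\end{proof}

\subsection{The adjoint equation}
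We write adjoint solutions in the reversed time $s=b-t$ and allow them to blow up as $s\to0$. Let $\X$ be the space of all $\psi:(0,\infty)\to H$ such that
\[
\psi(s+r)=e^{-rA}\psi(s)\quad\forall s,r>0,\qquad\|\psi\|_\X:=\sup_{0<s\le L}\|P\psi(s)\|<\infty .
\]
By the spectral theorem, $\psi$ extends holomorphically to $\re z>0$, with values in the complexification of $H$, and $\|\psi(z)\|=\|\psi(\re z)\|$. If $T_0>0$ and $K\ge3$, we let
\[
\X_K:=\big\{s\mapsto e^{-(s+T_0)A}v:\ \|v\|\le e^{K^2}\big\}\subset\X .
\]
These sets increase with $K$, and their elements extend to $\re z>-T_0$.

\begin{lemma}\label{L:growth}
If $\|\psi\|_\X\le1$, then
\begin{equation}\label{growth}
\log\|\psi(z)\|\le C_0+C_0/\re z\qquad(\re z>0).
\end{equation}
If, in addition, $\psi\in\X_K$, then for every $\eta>0$,
\begin{equation}\label{growthK}
\log\|\psi(z)\|\le C_0+C_0/\eta+K^2(\eta-\re z)_+/T_0\qquad(\re z>-T_0).
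\end{equation}
Every sequence in the closed unit ball of $\X$ has a subsequence that converges in $H$, at every $s>0$, to an element of this ball.
\end{lemma}
\begin{proof}
For $s=\re z\le L$, apply \eqref{obs} to $v=\psi(s/2)$ on an interval of length $s/2$. For $s>L$, use $\|\psi(s)\|\le\|\psi(L)\|$. This gives \eqref{growth}.

For $0\neq\psi\in\X_K$, the function $x\mapsto\log\|\psi(x)\|$ is convex and decreasing on $[-T_0,\infty)$. It is at most $K^2$ at $-T_0$ and at most $C_0+C_0/\eta$ at $\eta$, which yields \eqref{growthK}.

The last claim follows from \eqref{growth}, the compactness of $e^{-sA}$ and a diagonal argument.
\end{proof}

\section{Optimal control problems}

\subsection{Norm-minimal controls and duality}
\begin{definition}
A control $q\in\M$ is \emph{norm-minimal} if $\|q\|_\M\le\|\tilde q\|_\M$ for all $\tilde q\in\M$ with $S\tilde q=Sq$.
\end{definition}

Let $\mathcal G$ be any function of $u|_{[b,T]}$ with values in $(-\infty,+\infty]$. Every minimizer of $\mathcal G(u|_{[b,T]})+\alpha\|q\|_\M$ with finite value is norm-minimal, because the first term depends only on $Sq$. This covers \eqref{OCP} with $\gamma=0$, nonconvex terminal costs and arbitrary terminal constraints.

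\begin{lemma}\label{L:dual}
Let $\Sigma\subset[0,L]$ be closed and nonempty, and let $y\in H$. Then
\[
\inf\{\|q\|_\M:\ Sq=y,\ \supp q\subset b-\Sigma\}=\sup\Big\{(y,v):\ v\in H,\ \max_{s\in\Sigma}\|Pe^{-sA}v\|\le1\Big\},
\]
and the infimum is attained if it is finite.
\end{lemma}
\begin{proof}
The inequality $\ge$ follows from \eqref{S}. If the supremum $m$ is finite, then $Pe^{-(b-\cdot)A}v\mapsto(y,v)$ is a well defined functional of norm $m$ on a subspace of $C(b-\Sigma;L^2(\omega))$. A Hahn--Banach extension is a measure $q$ of norm $m$, and $Sq=y$ by \eqref{S}.
\end{proof}

\subsection{First order optimality system}
The next lemma is the optimality system of \cite{GL}. We recall the argument, since we also need it for restricted sets of times.

\begin{lemma}\label{L:opt}
Let $E\subset[a,b]$ be closed and nonempty. Then $J$ has a minimizer among the controls supported in $E$. For any such minimizer $\bar q$, with state $\bar u$, the adjoint state
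\begin{equation}\label{adjoint}
\bar\varphi(t):=\beta e^{-(T-t)A}(\bar u(T)-u_T)+\gamma\int_t^Te^{-(r-t)A}(\bar u-u_d)(r)\,dr
\end{equation}
satisfies
\begin{equation}\label{opt}
\|P\bar\varphi(t)\|\le\alpha\quad\forall t\in E,\qquad P\bar\varphi(t)=-\alpha\bar q'(t)\quad\text{for $|\bar q|$-a.e.\ }t.
\end{equation}
\end{lemma}
\begin{proof}
The affine map $q\mapsto(u,u(T))\in L^2(I;H)\times H$ is weak-$*$ to weak continuous. So $J$ is weak-$*$ lower semicontinuous and coercive, and a minimizer exists. For all $\tilde q$ supported in $E$ we have
\[
\langle\tilde q-\bar q,P\bar\varphi\rangle+\alpha\|\tilde q\|_\M-\alpha\|\bar q\|_\M\ge0 .
\]
The choice $\tilde q=\bar q+w\delta_t$, with $w\in L^2(\omega)$, gives the first relation in \eqref{opt}. The choice $\tilde q=0$ gives $\int(\alpha+(\bar q',P\bar\varphi))\,d|\bar q|\le0$. The integrand is nonnegative, so it vanishes $|\bar q|$-a.e., and the second relation follows.
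\end{proof}

\subsection{The regularity of solutions under distributed observation}
We first settle the case $\gamma>0$. The result resembles the local estimates for total variation denoising in one variable \cite{GiaLas,GroLas}, and the absence of Dirac masses in elliptic problems with bounded targets \cite{PV}. A superscript $\mathrm s$ denotes the singular part with respect to Lebesgue measure.

\begin{theorem}\label{T:tracking}
Let $\gamma>0$, and assume that $\nu:=\partial_tu_d$ is an $H$-valued measure of finite variation on $I$. Then every solution $\bar q$ of \eqref{OCP} satisfies
\[
|\bar q|^{\mathrm s}\le|P\nu|^{\mathrm s}\qquad\text{as measures on }(a,b).
\]
In particular, if $u_d\in W^{1,1}(I;H)$, then $\bar q$ is the sum of a function in $L^1(a,b;L^2(\omega))$ and of at most two impulses, located at $a$ and $b$.
\end{theorem}
\begin{proof}
We first compute $\partial_t^2\bar\varphi$. For every $\theta$,
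\begin{equation}\label{smooth}
\|Ae^{-tA}w\|_{H_{\theta-1/16}}\le t^{-15/16}\|w\|_{H_\theta}.
\end{equation}
By \eqref{duhamel} this gives $A\bar u\in L^1(I;H_{-1/16})$. Hence $\xi:=\bar u-u_d$ has bounded variation with values in $H_{-1/16}$, and $\partial_t\xi=\bar q-\nu+(f-A\bar u)\,dt$ on $I$. Differentiating \eqref{adjoint}, we find
\[
\partial_t\bar\varphi=V_0+\gamma V,\qquad V(t):=\int_{(t,T)}e^{-(r-t)A}\,d\xi(r),
\]
where $V_0(t):=\beta Ae^{-(T-t)A}(\bar u(T)-u_T)-\gamma e^{-(T-t)A}\xi(T^-)$ is smooth for $t<T$. We have $\partial_tV=AV-\partial_t\xi$, and $AV\in L^1(I;H_{-1/8})$ by \eqref{smooth}. Therefore
\begin{equation}\label{second}
\partial_t^2\bar\varphi=\gamma(\nu-\bar q)+F\,dt\quad\text{on }I,\qquad F\in L^1_{\rm loc}(I;H_{-1/8}).
\end{equation}
Moreover, $\bar\varphi(t)\in H^1_0(\Omega)$ for $t<T$. Since $\omega$ is Lipschitz, it follows that $P\bar\varphi(t)\in H^{1/4}(\Omega)=H_{1/8}$.

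Put $\mu:=|\bar q|^{\mathrm s}$ and $B_r:=(t-r,t+r)$. Let $\varrho$ be the density of the part of $|P\nu|$ that is absolutely continuous with respect to $\mu$. By the Lebesgue--Besicovitch theorem, for $\mu$-a.e.\ $t\in(a,b)$ we have, as $r\to0$,
\[
\frac{\bar q(B_r)}{\mu(B_r)}\to\bar q'(t),\qquad\frac{|P\nu|(B_r)}{\mu(B_r)}\to\varrho(t),\qquad\frac1{\mu(B_r)}\int_{B_r}\|F\|_{H_{-1/8}}\to0 .
\]
Fix such a $t$ at which \eqref{opt} also holds, and set $w:=\bar q'(t)=-P\bar\varphi(t)/\alpha\in H_{1/8}$. By \eqref{opt}, the scalar function $m:=(w,\bar\varphi(\cdot))$ attains its minimum over $[a,b]$ at $t$. So, for small $\varepsilon>0$,
\[
0\le m(t+\varepsilon)+m(t-\varepsilon)-2m(t)=\int_0^\varepsilon m''(B_r)\,dr .
\]
On the other hand, \eqref{second} yields $\limsup_{r\to0}m''(B_r)/\mu(B_r)\le\gamma(\varrho(t)-1)$. Hence $\varrho(t)\ge1$. This shows $\mu\le|P\nu|$ on $(a,b)$, and the claim follows because $\mu$ is singular.
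\end{proof}

\section{Estimates for the adjoint equation}

\subsection{The contact set}
For $\|\psi\|_\X\le1$ define
\[
Z(\psi):=\{s\in(0,L]:\ \|P\psi(s)\|=1\}.
\]
We count these points as zeros of a holomorphic function. The growth \eqref{growth} is too fast for the Blaschke condition in the half-plane, so we work in sectors whose opening approaches $\pi$. For related zero counts see \cite{HK,BEK}.

\begin{lemma}\label{L:contact}
If $\|\psi\|_\X\le1$, then
\begin{equation}\label{contact1}
\sum_{s\in Z(\psi)}s^p\le\frac C{(p-1)^2}\qquad\forall p\in(1,2].
\end{equation}
If, in addition, $T_0>0$ and $\psi\in\X_K$, then
\begin{equation}\label{contact2}
\#Z(\psi)\le CK\log K .
\end{equation}
\end{lemma}
\begin{proof}
The function
\[
g(z):=1-\int_\omega\psi(z,x)^2\,dx
\]
is holomorphic and vanishes on $Z(\psi)$, and $|g(z)|\le1+\|\psi(z)\|^2$. By \eqref{growth} at $z=L$ and the exponential decay of the semigroup, there is $s_*\ge L+1$, independent of $\psi$, such that $g\ge1/2$ on $[s_*,\infty)$.

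Let $G$ be holomorphic in $\re w>0$, and bounded and continuous in $\re w\ge0$. Suppose that $|G(w_0)|\ge1/2$ for some $w_0\in[1,(s_*+1)^2]$, and let $w_n$ be the zeros of $G$ in $(0,w_0)$. The Poisson--Jensen inequality reads
\[
\sum_n\log\frac{w_0+w_n}{w_0-w_n}\le\frac1\pi\int_\R\frac{w_0\log|G(iy)|}{w_0^2+y^2}\,dy-\log|G(w_0)| .
\]
Each term on the left is at least $2w_n/w_0$, so
\begin{equation}\label{PJ}
\sum_nw_n\le C+C\int_\R\frac{\log^+|G(iy)|}{1+y^2}\,dy .
\end{equation}
Put $\varepsilon:=1-1/p$ and $\zeta=\zeta(w):=w^{1/p}$. Then $\re\zeta(iy)=|y|^{1-\varepsilon}\sin(\pi\varepsilon/2)\ge\varepsilon|y|^{1-\varepsilon}$, and consequently
\begin{equation}\label{sector}
\int_\R\frac{1}{\re\zeta(iy)}\,\frac{dy}{1+y^2}\le\frac C{\varepsilon^2}.
\end{equation}

To prove \eqref{contact1}, take $G(w):=g(r+\zeta(w))$ with $r>0$, and $w_0:=s_*^p$. From \eqref{growth}, \eqref{PJ} and \eqref{sector} we get $\sum_{s\in Z(\psi)}(s-r)_+^p\le C\varepsilon^{-2}$. Letting $r\to0$ gives \eqref{contact1}.

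To prove \eqref{contact2}, we may assume that $K$ is large. Choose $p$ and $\sigma$ by
\[
\varepsilon=\frac1{\log K}\le\frac14,\qquad\sigma:=\frac{\log K}K\le\frac14\min\{1,T_0\}.
\]
We enlarge the sector near its vertex by setting
\[
z(w):=\zeta-\frac{2\sigma^2}{\sigma+\zeta},\qquad G:=g\circ z,\qquad w_0:=(s_*+1)^p .
\]
Since $\re z\ge-2\sigma\ge-T_0/2$ and $z(w_0)\ge s_*$, inequality \eqref{PJ} applies. On the positive axis $z$ is increasing, and $z(\sigma^p)=0$. So the points of $Z(\psi)$ correspond to distinct zeros of $G$ in $(\sigma^p,w_0)$. Note that $\sigma^p\ge\sigma^{1+2\varepsilon}\ge e^{-2}\sigma$.

For $w=iy\neq0$ we use \eqref{growthK} with $\eta:=\frac12\re\zeta$. The number
\[
\eta-\re z=-\tfrac12\re\zeta+\frac{2\sigma^2(\sigma+\re\zeta)}{|\sigma+\zeta|^2}
\]
is always at most $2\sigma$, and it is at most $2\sigma^3/|\zeta|^2$ if $|\zeta|\ge2\sigma$. Hence
\[
\log^+|G(iy)|\le C\Big(1+\frac1{\re\zeta(iy)}+K^2\sigma\min\{1,\sigma^2|y|^{-2/p}\}\Big).
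\]
As $2/p\ge3/2$, the minimum has integral at most $C\sigma^p\le C\sigma$ over $\R$. Now \eqref{PJ} and \eqref{sector} give
\[
\sigma\,\#Z(\psi)\le C(\varepsilon^{-2}+K^2\sigma^2)=2C\log^2K,
\]
which is \eqref{contact2}.
\end{proof}

\subsection{Sampling estimates}
The next lemma rests on the fact that $P\psi$ is Lipschitz continuous in the variable $1/s$.

\begin{lemma}\label{L:sample}
There is $c_1>0$ such that the following holds for every $\varepsilon\in(0,1]$.

{\rm(i)} With $s_n:=(1/L+c_1\varepsilon n)^{-1}$, every $\psi\in\X$ satisfies $\|\psi\|_\X\le(1+\varepsilon)\sup_{n\ge0}\|P\psi(s_n)\|$.

{\rm(ii)} Let $T_0>0$ and $K\ge3$. There is a set $\Sigma\subset[0,L]$ with at most $CK/\varepsilon$ points such that every $\psi\in\X_K$ with $\max_{s\in\Sigma}\|P\psi(s)\|\le1$ satisfies $\|\psi\|_\X\le1+\varepsilon$.
\end{lemma}
\begin{proof}
We use a local form of Bernstein's inequality. Let $F$ be holomorphic in the disc $|z-x|<\rho$, where $x\in\R$. Suppose that $\|F\|\le e^M$ in the disc, with $M\ge1$, and that $\|F\|\le1$ on its real diameter. The two-constants theorem in each half-disc gives $\log\|F(z)\|\le CM|\im z|/\rho$ for $|z-x|\le\rho/2$. Cauchy's estimate on the circle of radius $\rho/(2M)$ then yields
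\begin{equation}\label{bern}
\|F'(x)\|\le CM/\rho .
\end{equation}

Let $\|\psi\|_\X=1$. For $s\le L/2$, apply \eqref{bern} to $F=P\psi$ with $x=s$, $\rho=s/2$ and $M=C/s$, as allowed by \eqref{growth}. This gives $\|P\psi'(s)\|\le C/s^2$. For $L/2\le s\le L$ the same bound follows from $\|\psi'(s)\|\le C\|\psi(L/4)\|$. Thus, for all $\psi\in\X$,
\begin{equation}\label{lip}
\|P\psi(s)-P\psi(\tilde s)\|\le C\Big|\frac1s-\frac1{\tilde s}\Big|\,\|\psi\|_\X\qquad(0<s,\tilde s\le L).
\end{equation}
For small $c_1$ we obtain $\|\psi\|_\X\le\sup_n\|P\psi(s_n)\|+\frac\varepsilon2\|\psi\|_\X$, which proves (i).

For (ii) we may assume $4/K\le\min\{L,T_0\}$ and $m:=\|\psi\|_\X\ge1$. Then $\psi/m\in\X_K$. By \eqref{growthK} with $\eta=1/K$, the function $F(r):=P\psi(r^2)/m$ is bounded by $e^{CK}$ in the disc $|r|<2K^{-1/2}$. It is bounded by $1$ on the real diameter, so \eqref{bern} gives $\|F'\|\le CK^{3/2}$ on $[0,K^{-1/2}]$.

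Let $\Sigma$ consist of the points $s_n\ge1/K$ and of the squares of the multiples of $c\varepsilon K^{-3/2}$ that lie in $[0,K^{-1/2}]$. It has at most $CK/\varepsilon$ points. For small $c$, the bound on $F'$ and \eqref{lip} give $m\le1+\varepsilon m/2$. Hence $m\le1+\varepsilon$.
\end{proof}

\subsection{Solutions with prescribed peaks}
We now show that the scale $1/s$ cannot be improved. Gaussians with a complex center were used in \cite{FZ} to bound observability constants from below. We superpose them so that the observed norm is concentrated near one value of $1/s$.

\begin{lemma}\label{L:peak}
There are $0<\sigma_0\le\min\{1,L\}$ and $C_1\ge1$ such that, for every $\sigma\in(0,\sigma_0]$, some $\psi^\sigma\in\X$ satisfies
\begin{equation}\label{peak}
\|P\psi^\sigma(\sigma)\|=1,\qquad\|P\psi^\sigma(s)\|\le C_1\Big(1+\Big|\frac1s-\frac1\sigma\Big|\Big)^{-2}\quad(0<s\le2L).
\end{equation}
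Moreover, $P\psi^\sigma(\sigma)\rightharpoonup0$ in $H$ as $\sigma\to0$.
\end{lemma}
\begin{proof}
As $\Omega$ is connected, the boundary of $\Omega\setminus\bar\omega$ contains a point of $\Omega$. Take $x_0\in\Omega\setminus\bar\omega$ close to this point and put $R:=\operatorname{dist}(x_0,\omega)$. The open ball $B:=B(x_0,R)$ is disjoint from $\omega$, and its closure lies in $\Omega$ and meets $\partial\omega$. We choose coordinates $x=(x_1,x')$ with $0\in\partial B\cap\partial\omega$ and $x_0=Re_1$. Then
\begin{equation}\label{ball}
|x|^2\ge2Rx_1\qquad\forall x\notin B .
\end{equation}

Fix a smooth even function $\chi\ge0$ on $\R^d$, with integral $1$ and support in $\{R/4\le|k|\le R/2\}$. Let $\zeta_k:=|k|e_1+ik\in\mathbb C^d$. With the bilinear dot product, $\zeta_k\cdot\zeta_k=2i|k|k_1$. Writing $\tau:=1/s$ and $\tau_0:=1/\sigma\ge1$, we define
\[
\Psi(s,x):=\tau^{d/2}\int_{\R^d}e^{-\tau(x-\zeta_k)\cdot(x-\zeta_k)/4}\,e^{\tau_0\zeta_k\cdot\zeta_k/4}\chi(k)\,dk .
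\]
This function solves the heat equation in $(0,\infty)\times\R^d$. It is real, because $\zeta_{-k}=\overline{\zeta_k}$. Expanding the exponent gives $\Psi(s,x)=\tau^{d/2}e^{-\tau|x|^2/4}\Phi(\tau-\tau_0,\tau x)$, where
\[
\Phi(\theta,Y):=\int_{\R^d}e^{i(k'\cdot Y'-\theta|k|k_1)/2}\,e^{(|k|+ik_1)Y_1/2}\chi(k)\,dk .
\]

The map $k\mapsto(|k|k_1,k')$ is a diffeomorphism of $\R^d\setminus\{0\}$, since $\partial_{k_1}(|k|k_1)\ge|k|$. After this change of variables, $\Phi$ is a Fourier transform evaluated at $(\theta,-Y')/2$. Integration by parts therefore gives, for every $m\in\mathbb N$,
\[
|\Phi|+|\nabla_Y\Phi|\le C_m\Big(\frac{1+|Y_1|}{1+|\theta|+|Y'|}\Big)^m\max\{e^{RY_1/4},e^{RY_1/8}\}.
\]
For $x\notin B$ and $Y=\tau x$, inequality \eqref{ball} gives $e^{-\tau|x|^2/4}\le e^{-R(Y_1)_+/2}$. The product of this factor with the above maximum is at most $e^{-R|Y_1|/8}$. Taking $m=d+3$, we conclude that
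\begin{equation}\label{Psi}
|\Psi|+\tau^{-1}|\nabla\Psi|\le C\tau^{d/2}\big(1+|\tau-\tau_0|+\tau|x|\big)^{-d-3}\qquad(s>0,\ x\in\Omega\setminus B).
\end{equation}

Next we restore the boundary condition. Let $\vartheta\in C_c^\infty(\Omega)$ equal $1$ near $\bar B$, and put
\[
F:=(\partial_s-\Delta)(\vartheta\Psi),\qquad W(s):=\int_0^se^{-(s-r)A}F(r)\,dr,\qquad\tilde\psi:=\vartheta\Psi-W .
\]
The spatial support of $F$ lies outside $B$ and away from the origin. There we have $|\tau-\tau_0|+\tau|x|\ge c(\tau+\tau_0)$, so \eqref{Psi} gives $\|F(s)\|\le C(\tau+\tau_0)^{-2}$. It follows that
\begin{equation}\label{W}
\|W(s)\|\le C(\tau+\tau_0)^{-2}\qquad(0<s\le2L).
\end{equation}
The function $\tilde\psi$ solves the homogeneous Dirichlet problem for $s>0$. Since $\omega\cap B=\emptyset$, estimates \eqref{Psi} and \eqref{W} yield
\[
\|P\tilde\psi(s)\|\le C(1+|\tau-\tau_0|)^{-2}\quad(0<s\le2L),\qquad\|P\tilde\psi(\sigma)\|_{L^1(\Omega)}\le C(\sigma^{d/2}+\sigma^2).
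\]

Finally, $\Phi(0,0)=1$, so $\Psi(\sigma,x)\ge\frac12\sigma^{-d/2}$ for $|x|\le c\sigma$. As $\omega$ is Lipschitz and $0\in\partial\omega$, the set $\omega$ fills a fixed fraction of this ball. With \eqref{W} we get $\|P\tilde\psi(\sigma)\|\ge c$ for small $\sigma$. Thus $\psi^\sigma:=\tilde\psi/\|P\tilde\psi(\sigma)\|$ satisfies \eqref{peak}, and the weak convergence follows from the $L^1$ bound.
\end{proof}

For $D\ge2/\sigma_0$ and integers $j\ge1$ we shall write
\[
\sigma_j:=\frac1{jD},\qquad\psi_j:=\psi^{\sigma_j},\qquad E_j:=\Big\{s>0:\ \Big|\frac1s-jD\Big|<\frac D2\Big\}.
\]
The intervals $E_j$ are disjoint subsets of $(0,L]$, and \eqref{peak} implies
\begin{equation}\label{tails}
\sum_{j:\,s\notin E_j}\|P\psi_j(s)\|\le\eta_D:=\frac{10\,C_1}{D^2}\qquad(0<s\le2L).
\end{equation}

\begin{lemma}\label{L:equi}
If $\eta_D\le1/4$, there is $\psi\in\X$ with $\|\psi\|_\X=1$ such that $Z(\psi)$ meets every $E_j$.
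\end{lemma}
\begin{proof}
For $\lambda\in Q:=[0,2]^{\mathbb N}$ let $\phi_\lambda:=\sum_j\lambda_j\psi_j$. For fixed $s\le L$, estimate \eqref{peak} and inequality \eqref{obs} on $[s/2,s]$ give $\|\psi_j(s)\|\le C_sj^{-2}$. So the series converges in $H$ at every $s>0$, and $\phi_\lambda\in\X$ by \eqref{peak} and \eqref{tails}. Put
\[
m_j:=\max_{\bar E_j}\|P\psi_j\|\ge1,\qquad M_j(\lambda):=\max_{\bar E_j}\|P\phi_\lambda\| .
\]
By \eqref{tails} we have $|M_j(\lambda)-\lambda_jm_j|\le1/2$. Hence
\[
\lambda\mapsto\Big(\frac{1-M_j(\lambda)+\lambda_jm_j}{m_j}\Big)_{j\ge1}
\]
maps $Q$ into itself. It is continuous in the product topology, because $\sum_i\max_{\bar E_j}\|P\psi_i\|<\infty$ for each $j$. By the Schauder--Tychonoff theorem it has a fixed point $\lambda$, and then $M_j(\lambda)=1$ for all $j$. On $(0,L]\setminus\bigcup_jE_j$ we have $\|P\phi_\lambda\|\le1/2$. Thus $\psi:=\phi_\lambda$ has the required properties.
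\end{proof}

\section{Estimates for the number of impulses}

\subsection{Norm-minimal controls}
We can now prove the first main result.

\begin{theorem}\label{T:minimal}
{\rm(i)} Let $q\in\M$ be norm-minimal. Then there are $\psi\in\X$ with $\|\psi\|_\X\le1$, a finite (possibly empty) or infinite sequence $a\le t_1<t_2<\dots<b$ in $b-Z(\psi)$, summable numbers $\lambda_n>0$, and $q_b\in L^2(\omega)$ such that
\begin{equation}\label{train}
q=\sum_n\lambda_nP\psi(b-t_n)\,\delta_{t_n}+q_b\,\delta_b .
\end{equation}
The times $t_n$ satisfy \eqref{main1}, with $C$ independent of $q$.

{\rm(ii)} There is a norm-minimal control with infinitely many impulses whose times satisfy $c/n\le b-t_n\le C/n$ for all $n\ge1$. In particular, $\sum_n(b-t_n)=\infty$ for this control.
\end{theorem}
\begin{proof}
(i) By Lemma \ref{L:dual} there are $v_k\in H$ with $\max_{[0,L]}\|Pe^{-sA}v_k\|\le1$ and $(Sq,v_k)\to\|q\|_\M$. By Lemma \ref{L:growth} we may assume that $e^{-sA}v_k\to\psi(s)$ for all $s>0$, where $\|\psi\|_\X\le1$. According to \eqref{S},
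\[
\int_{[a,b]}\Big(1-\big(q'(t),Pe^{-(b-t)A}v_k\big)\Big)\,d|q|(t)\to0 .
\]
The integrands are nonnegative, so Fatou's lemma gives $(q'(t),P\psi(b-t))=1$ for $|q|$-a.e.\ $t<b$. For these $t$ we have $q'(t)=P\psi(b-t)$ and $b-t\in Z(\psi)$.

By \eqref{contact1}, the set $Z(\psi)$ is at most countable and can accumulate only at $0$. This proves \eqref{train} and the first inequality in \eqref{main1}. The latter implies $n(b-t_n)^p\le C(p-1)^{-2}$. For $p=1+1/\log(n+2)$ we have $n^{-1/p}\le e/n$, and the second inequality follows.

(ii) Fix $D$ with $\eta_D\le1/4$. Take $\psi$ from Lemma \ref{L:equi} and points $s_j\in Z(\psi)\cap E_j$, and set
\[
q:=\sum_{j\ge1}2^{-j}P\psi(s_j)\,\delta_{b-s_j}.
\]
Then $\|q\|_\M=1$ and $|1/s_j-jD|<D/2$. If $S\tilde q=Sq$, then for $r>0$,
\[
\sum_j2^{-j}\big(P\psi(s_j),P\psi(s_j+r)\big)=(S\tilde q,\psi(r))\le\|\tilde q\|_\M\sup_{0<s\le L+r}\|P\psi(s)\| .
\]
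Letting $r\to0$ gives $1\le\|\tilde q\|_\M$. Hence $q$ is norm-minimal.
\end{proof}

For the next two subsections we need a lower bound that tolerates errors in both the cost and the final state.

\begin{proposition}\label{P:lower}
There are $C_2>0$ and $c_0\in(0,1]$ with the following property. Let $\Pi_h$ be the spectral projection of $A$ onto the eigenvalues in $[0,C_2/h^2]$, and let $\kappa\ge1$. Then there are $c_\kappa,h_\kappa>0$ and controls $q_h$, $0<h\le h_\kappa$, such that:

{\rm(i)} $\|q_h\|_\M=1$, $\supp q_h\subset[b-2h,b-h]$, and $Sq_h\rightharpoonup0$ in $H$ as $h\to0$;

{\rm(ii)} if $q,\hat q\in\M$ satisfy
\begin{equation}\label{close}
\|q\|_\M\le\kappa,\qquad\|\hat q\|_\M\le c_0,\qquad\|\Pi_hS(q_h+\hat q-q)\|\le e^{-C_2/h},
\end{equation}
then $\supp q$ has at least $c_\kappa/h$ points in $[b-2h,b-h]$.
\end{proposition}
\begin{proof}
Set $c_0:=1/(16C_1)$, and choose $C_2$ so that $2C_1e^{C_0+2C_0/h}\le e^{C_2/(4h)}$ for $0<h\le1$. Fix $D$ with $(1+\kappa)\eta_D\le1/8$. For small $h$, the set $\mathcal J:=\{j:E_j\subset[2h,3h]\}$ has $N\ge1/(12Dh)$ elements. Define
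\[
q_h:=\frac1N\sum_{j\in\mathcal J}P\psi_j(\sigma_j)\,\delta_{b+h-\sigma_j}.
\]
For $w\in H$,
\[
|(Sq_h,w)|\le\max_{j\in\mathcal J}|(P\psi_j(\sigma_j),w)|+\max_{0\le s\le2h}\|e^{-sA}w-w\|,
\]
which tends to zero by Lemma \ref{L:peak}. This proves (i).

Suppose that \eqref{close} holds and that $\supp q$ has fewer than $N/2$ points in $[b-2h,b-h]$. Then there is $\mathcal J'\subset\mathcal J$ with at least $N/2$ elements such that $|q|(b+h-E_j)=0$ for $j\in\mathcal J'$. Put $\phi:=\sum_{j\in\mathcal J'}\psi_j$ and $v:=\phi(h)$, so that $e^{-(b-t)A}v=\phi(b+h-t)$. On $(0,2L]$ we have $\|P\phi\|\le2C_1$, and $\|P\phi\|\le\eta_D$ outside $\bigcup_{j\in\mathcal J'}E_j$. By \eqref{S}, \eqref{peak} and \eqref{tails},
\[
(Sq_h,v)\ge\tfrac12-\eta_D,\qquad|(Sq,v)|\le\kappa\eta_D,\qquad|(S\hat q,v)|\le\tfrac18 .
\]
Hence $(S(q_h+\hat q-q),v)\ge1/4$.

On the other hand, \eqref{growth} gives $\|v\|\le\|\phi(h/2)\|\le e^{C_2/(4h)}$. Since $v=e^{-hA/2}\phi(h/2)$, we also have $\|v-\Pi_hv\|\le e^{-C_2/(4h)}$. Together with \eqref{close} this yields
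\[
(S(q_h+\hat q-q),v)\le e^{-3C_2/(4h)}+(\kappa+2)e^{-C_2/(4h)},
\]
a contradiction for small $h$. So (ii) holds with $c_\kappa=1/(24D)$.
\end{proof}

\subsection{Null controls of minimal norm}
In this subsection $[a,b]=[0,T]$ and $f=0$. A null control for $u_0$ is a control with $u(T)=0$, that is, $Sq=-e^{-TA}u_0$. Let $\mathcal C(u_0)$ be the infimum of the norms of all null controls.

\begin{theorem}\label{T:null}
{\rm(i)} For every $u_0\in H$ the infimum $\mathcal C(u_0)$ is attained. Every minimizer is an impulse control that satisfies \eqref{main1}. If $u_0\ne Pu_0$, it has infinitely many impulses.

{\rm(ii)} Let $\varepsilon\in(0,1]$. Every $u_0\in H$ has a null control of norm at most $(1+\varepsilon)\mathcal C(u_0)$ that acts only at $T$ and at the times $T-(1/T+c_1\varepsilon n)^{-1}$, $n\ge0$.

{\rm(iii)} Let $\kappa\ge1$. For every sufficiently small $h>0$ there is a finite sum $u_0$ of eigenfunctions such that the support of every null control of norm at most $\kappa\,\mathcal C(u_0)$ has at least $c_\kappa/h$ points in $[T-2h,T-h]$.
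\end{theorem}
\begin{proof}
(i) Existence follows from \eqref{obs} and Lemma \ref{L:dual}. Minimizers are norm-minimal, so Theorem \ref{T:minimal} applies. If a null control has finitely many impulses, Lemma \ref{L:finite} with $r=T$ shows that it has none in $(0,T]$. It then equals $-u_0\delta_0$, which forces $u_0=Pu_0$.

(ii) Take $\Sigma=\{0\}\cup\{s_n:n\ge0\}$ with $s_n$ as in Lemma \ref{L:sample}(i). By that lemma, the supremum in Lemma \ref{L:dual} for $\Sigma$ is at most $1+\varepsilon$ times the one for $[0,T]$.

(iii) Apply Proposition \ref{P:lower} with $2\kappa$ in place of $\kappa$. Let $\Pi$ be the spectral projection onto the eigenvalues in $[0,\Lambda]$, where $\Lambda\ge C_2/h^2$, and set $u_0:=-e^{TA}\Pi Sq_h$. We can write $Sq_h=e^{-hA}w$ with $\|w\|\le1$. If $\max_{[0,T]}\|Pe^{-sA}v\|\le1$, then \eqref{growth} gives
\[
(\Pi Sq_h,v)\le1+e^{-\Lambda h/2}\|e^{-hA/2}v\|\le2,
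\]
provided $\Lambda$ is large in terms of $h$. Thus $\mathcal C(u_0)\le2$ by Lemma \ref{L:dual}. A null control $q$ of norm at most $\kappa\,\mathcal C(u_0)$ therefore has $\|q\|_\M\le2\kappa$ and $\Pi_hS(q_h-q)=0$. The proposition, with $\hat q=0$, gives the claim.
\end{proof}

\begin{remark}
By (ii) and (iii), for fixed $\kappa>1$ the worst-case number of impulses needed before time $T-h$, at cost at most $\kappa\,\mathcal C(u_0)$, has exact order $1/h$. In particular, geometric sequences of times suffice for null controllability \cite{BM}, but the ratio of their cost to $\mathcal C(u_0)$ is unbounded as $u_0$ varies.
\end{remark}

\subsection{The optimal control problem with terminal observation}
We return to \eqref{OCP}, with $\gamma=0$, $\beta=1$ and $b<T$. Other values $\beta>0$ amount to rescaling $\alpha$. With $y:=u_T-u^0(T)$ and $S_T:=e^{-T_0A}S$, the cost is
\begin{equation}\label{Jy}
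J(q)=\tfrac12\|S_Tq-y\|^2+\alpha\|q\|_\M .
\end{equation}
This functional is not strictly convex (compare \cite[Remark 3.1]{GL}). Uniqueness will instead follow from the impulse structure.

\begin{theorem}\label{T:terminal}
Let $b<T$. For $y\in H$ and $\alpha>0$ put $K:=3+\sqrt{\log^+(\|y\|/\alpha)}$.

{\rm(i)} The functional \eqref{Jy} has a unique minimizer. It is an impulse control, and its number of impulses satisfies $N(y,\alpha)\le CK\log K$.

{\rm(ii)} For $\varepsilon\in(0,1]$ there is a control $q$ with at most $CK/\varepsilon$ impulses and $J(q)\le(1+\varepsilon)\min J$.

{\rm(iii)} Let $\kappa\ge1$. For every sufficiently small $\alpha$ there is $y$ with $\|y\|\le1$ such that the support of every $q$ with $J(q)\le\kappa\min J$ has at least $c_\kappa\sqrt{\log(1/\alpha)}$ points.

{\rm(iv)} There is $c>0$ such that, for all $y$ in a dense $G_\delta$ subset of $H$,
\[
\limsup_{\alpha\to0}\frac{N(y,\alpha)}{\sqrt{\log(1/\alpha)}}\ge c .
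\]
\end{theorem}
\begin{proof}
Let $\Sigma\subset[0,L]$ be closed and nonempty, and let $\bar q$ minimize $J$ among the controls supported in $b-\Sigma$. Put
\[
\rho:=S_T\bar q-y,\qquad\psi(s):=-\alpha^{-1}e^{-(s+T_0)A}\rho .
\]
From $J(\bar q)\le J(0)$ we get $\|\rho\|\le\|y\|$, so $\psi\in\X_K$. Lemma \ref{L:opt} states that
\begin{equation}\label{optpsi}
\|P\psi\|\le1\ \text{ on }\Sigma,\qquad\bar q'(t)=P\psi(b-t)\ \text{ for $|\bar q|$-a.e.\ }t.
\end{equation}

(i) Take $\Sigma=[0,L]$. By \eqref{optpsi}, the control $\bar q$ is concentrated on $\{b\}\cup(b-Z(\psi))$, and \eqref{contact2} bounds its number of impulses. Any two minimizers have the same image under $S_T$, by strict convexity of $\|\cdot-y\|^2$, and hence the same image under $S$. Their difference has finitely many impulses, so it vanishes by Lemma \ref{L:finite}.

(ii) Take $\Sigma$ from Lemma \ref{L:sample}(ii). Then $\|\psi\|_\X\le1+\varepsilon$, so $(\rho,S_T\tilde q)\ge-(1+\varepsilon)\alpha\|\tilde q\|_\M$ for all $\tilde q\in\M$. Also, $(\rho,S_T\bar q)=-\alpha\|\bar q\|_\M$ by \eqref{optpsi}. By convexity,
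\[
\tfrac12\|S_T\tilde q-y\|^2\ge\tfrac12\|\rho\|^2+\big(\rho,S_T(\tilde q-\bar q)\big)\ge J(\bar q)-(1+\varepsilon)\alpha\|\tilde q\|_\M .
\]
Hence $J(\bar q)\le(1+\varepsilon)J(\tilde q)$ for all $\tilde q\in\M$, and $\bar q$ is the required control.

(iii) We prove a slightly stronger statement, which also serves for (iv). Apply Proposition \ref{P:lower} with $3\kappa$ in place of $\kappa$, and define $h$ by
\[
\log(1/\alpha)=4C_2T_0/h^2 .
\]
Let $M\ge1$ and $\|\hat q\|_\M\le c_0$, and suppose that
\begin{equation}\label{target}
\|y-MS_T(q_h+\hat q)\|\le\sqrt\alpha .
\end{equation}
Testing $J$ with $M(q_h+\hat q)$ gives $\min J\le3M\alpha$. If $J(q)\le\kappa\min J$, then $\|q/M\|_\M\le3\kappa$ and
\[
\|S_T(q_h+\hat q-q/M)\|\le\frac{\sqrt{6\kappa M\alpha}+\sqrt\alpha}M\le4\sqrt{\kappa\alpha}.
\]
Therefore, for small $\alpha$,
\[
\|\Pi_hS(q_h+\hat q-q/M)\|\le4\sqrt{\kappa\alpha}\,e^{C_2T_0/h^2}=4\sqrt\kappa\,e^{-C_2T_0/h^2}\le e^{-C_2/h}.
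\]
By Proposition \ref{P:lower}, the support of $q$ has at least $c_\kappa\sqrt{\log(1/\alpha)}$ points. Neither this constant nor the required smallness of $\alpha$ depends on $M$ or $\hat q$. Assertion (iii) is the case $M=1$, $\hat q=0$, $y=S_Tq_h$.

(iv) Let $c$ be the constant just obtained for $\kappa=1$. Let $U_n$ be the interior of the set of all $y\in H$ such that $N(y,\alpha)\ge c\sqrt{\log(1/\alpha)}$ for some $\alpha<1/n$. Given $\tilde q\in\M$, choose $M\ge1$ with $\|\tilde q/M\|_\M\le c_0$. Since \eqref{target} describes a ball of targets, $U_n$ contains $S_T\tilde q+MS_Tq_h$ for all small $h$. As $Sq_h\rightharpoonup0$ and $e^{-T_0A}$ is compact, these points converge to $S_T\tilde q$.

The range of $S_T$ is dense in $H$. Indeed, if $v$ is orthogonal to it, then the analytic function $e^{-T_0A}v$ vanishes on $\omega$, so $v=0$. Thus each $U_n$ is open and dense, and by Baire's theorem $\bigcap_nU_n$ is the required set.
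\end{proof}

\end{document}
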